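# THE MINIMAX RATE OF THE COEFFICIENT OF DETERMINATION FOR MULTIVALUED DEPENDENCIES WITH COMMON GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

When a response follows one of several curves and the curve is not recorded, its coefficient of determination is the share of variance explained by the predictor and the hidden branch together. We determine how accurately this share can be estimated from $N$ observations. The model has at most $k$ bounded branches on $[0,1]^d$, Hölder of order $s\le1$, and Gaussian noise with one unknown variance. Branches may cross or merge, and the joint law of the predictor and the branch label is arbitrary. The minimax rate is $N^{-1/\gamma}$, with no logarithmic factor, where
$$\gamma=\max_{1\le j\le k+1}\Big\{2k+1-j+\frac{j-1}{j}\cdot\frac{d}{2s}\Big\}.$$
It equals the rate $N^{-1/(2k)}$ of the problem without a predictor exactly when $s\ge d/4$. The maximising term changes at $s=d/4,\ d/12,\dots,\ d/(2k(k+1))$. The rate is attained by pooling self-normalised Hankel determinants, in linear time after binning. If $k\ge2$, $s\le1/2$, and the common variance is instead a Hölder function of the predictor of order $2s$, the minimax exponent is $2s/(4ks+d)$.

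*Key words and phrases:* coefficient of determination, multivalued dependence, mixture of regressions, minimax rate, Hankel determinant, moment matching.

2020 *Mathematics Subject Classification:* 62G08, 62C20, 62H20.

## Introduction

The coefficient of determination is easier to estimate than the regression curve behind it. For a single curve on the line, differences of neighbouring responses give the residual variance at rate $N^{-1/2}$ as soon as the curve is Hölder of order $1/4$.

This device fails for a circle, a pair of crossing waves, or any other multivalued relation, because neighbours may belong to different branches. Holdovanskyi and Alieksieiev [5] proposed a determination-based correlation coefficient (DBCC) for such data. They estimate it by fitting a Gaussian mixture in each bin of the predictor and averaging the within-component variances. Their root-$N$ limit theorem rests on an assumed normality condition, and the best attainable accuracy is not addressed.

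Two difficulties meet in that question. Nearby branches imitate noise, and so does a rough branch. Each effect is understood separately, but their combination turns out to produce new rates.

Our main result is the exact minimax rate of DBCC for any fixed number of bounded branches, any dimension and any Hölder order $s\le1$, when the noise is Gaussian with constant variance (Theorem 6.1). We assume no separation of the branches and nothing about the design or the branch probabilities. The classical threshold $s=d/4$ survives for every $k$: at or above it, the dependence of the branches on the predictor costs nothing in the rate. Below it the formula has $k$ further regimes. For two branches on the line the rates are
$$N^{-1/4}\ \ (s\ge\tfrac14),\qquad N^{-4s/(12s+1)}\ \ (\tfrac1{12}\le s\le\tfrac14),\qquad N^{-3s/(6s+1)}\ \ (s\le\tfrac1{12}).$$

Our second result allows the variance shared by the branches to be a Hölder function of order $2s\le1$. For $k\ge2$, averaging separate bin estimates then attains the optimal exponent (Theorem 6.2).

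Section 1 discusses earlier results and Section 2 fixes the model. Sections 3 and 4 construct the estimator, and Section 5 constructs least favourable priors. The two theorems are proved in Section 6. Section 7 deals with computation and Section 8 lists what remains open.

## 1 Related Works

For one branch, difference-based variance estimation is classical; see Rice [10]. Wang, Brown, Cai and Levine [13] found the threshold $1/4$ for a fixed design. For a random design and low smoothness, Robins, Li, Tchetgen and van der Vaart [11] obtained the rate $N^{-4s/(4s+d)}$ from close pairs, and Shen, Gao, Witten and Han [12] proved it optimal on the line. Aronow and Lopatto [2] treat rough random designs, including higher smoothness. The case $k=1$ of Theorem 6.1 recovers the rate of [11, 12].

Without a predictor, Lindsay [8] estimated the common variance of a normal mixture from the Hankel determinant of deconvolved moments. Wu and Yang [14] proved that the optimal rate for this variance is $N^{-1/(2k)}$. Heinrich and Kahn [4] developed the minimax theory of mixing measures, and Nguyen, Le, Rinaldo and Ho [9] recently treated separation and unequal covariances. Work on nonparametric mixtures of regressions [1, 6] concerns recovery of the components under identifiability conditions. We know of no earlier minimax rate for the residual variance of $k\ge2$ unseparated nonparametric branches.

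We borrow the determinant from [8], the Gauss–Hermite construction from [14], moment-matching priors from [7, 13], and a design with gaps from [12]. Lemma 5.1 is a form of Conca's description [3] of the initial ideal of Hankel minors; we include a short direct proof. The new steps are the normalised contrast of Sections 3 and 4 and the weighted matching of *products* of moments in Section 5.

## 2 The Model and the Rate Exponent

### 2.1 Setup and Assumptions

Fix integers $k,d\ge1$ and numbers $0<s\le1$, $L,M>0$ and $0<v_-<v_+$. We observe $N$ independent copies of $(X,Y)$, where
$$Y=f_Z(X)+\sigma(X)\,\varepsilon .$$

**(A1)** *Design and noise.* The pair $(X,Z)$ has an arbitrary law on $[0,1]^d\times\{1,\dots,k\}$, and $\varepsilon\sim\mathcal N(0,1)$ is independent of it.

**(A2)** *Branches.* For every $z$, $|f_z|\le M$ and $|f_z(x)-f_z(x')|\le L\|x-x'\|_\infty^s$.

**(A3)** *Constant noise level.* The function $\sigma^2$ is a constant in $[v_-,v_+]$.

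**(A3′)** *Varying noise level.* We have $s\le1/2$, $v_-\le\sigma^2\le v_+$ and $|\sigma^2(x)-\sigma^2(x')|\le L\|x-x'\|_\infty^{2s}$.

Let $\mathcal P$ be the class of laws given by (A1), (A2), (A3), and let $\mathcal P'$ be the class given by (A1), (A2), (A3′). The coefficient of [5] is
$$\eta^2_{\rm gen}=1-\frac{\mathbb E[\operatorname{Var}(Y\mid X,Z)]}{\operatorname{Var}(Y)}=1-\frac{\mathbb E\,\sigma^2(X)}{\operatorname{Var}(Y)}.$$
It is determined by the law of $(X,Y)$, since a finitely supported law has no nondegenerate Gaussian factor. The minimax risk over a class $\mathcal Q$ is
$$\mathcal R_N(\mathcal Q)=\inf_{\widehat\eta^2}\ \sup_{P\in\mathcal Q}\ \mathbb E_P\,|\widehat\eta^2-\eta^2_{\rm gen}|.$$
Constants $C$ may change from line to line and may depend on $k,d,s,L,M,v_\pm$. The sign $\asymp$ denotes two-sided bounds with such constants. We write $m_l(\mu)=\int x^l\,d\mu$.

### 2.2 The Exponent

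**Definition 2.1.** *Put $\kappa=d/(2s)$, let $\lambda_*<2k$ be the unique solution of*
$$\sum_{i=0}^k(2i-\lambda_*)_+=\kappa,\tag{1}$$
*and set $\gamma=\lambda_*+\kappa$.*

For $1\le j\le k+1$ let
$$e_j=k+(k-1)+\dots+(k-j+1)=\tfrac12\,j(2k+1-j).$$
The left side of (1) equals $\max_j(2e_j-j\lambda_*)$. Hence
$$2e_j\le j\lambda_*+\kappa\qquad(1\le j\le k+1),\tag{2}$$
with equality for some $j$. Equivalently,
$$\gamma=\max_{1\le j\le k+1}\gamma_j,\qquad \gamma_j=2k+1-j+\frac{j-1}{j}\,\kappa .$$
In particular $\gamma\ge2k$. Since $\gamma_{j+1}-\gamma_j=\kappa/(j(j+1))-1$, the maximiser passes from $j$ to $j+1$ at $s=d/(2j(j+1))$.

## 3 Hankel Determinants and Residual Noise

Within a small bin the signal lies close to $k$ points.

**Definition 3.1.** *A probability measure $\nu$ is* $\rho$-concentrated *if it is the law of $U+T\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $(U,T)$, $|U|\le M$, $0\le T\le\rho$, and $U$ takes values in a union of $k$ intervals of length at most $\rho$.*

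For $u\ge0$ put
$$\nu_u=\nu*\mathcal N(0,u),\qquad H_i(u)=[m_{a+b}(\nu_u)]_{a,b=0}^i,\qquad D_i(u)=\det H_i(u),\qquad D_{-1}=1.$$
In Sections 3 and 4 the numbers $\rho,u,w,t$ range over a fixed bounded set, on which constants may depend. Constants never depend on $\nu$.

**Lemma 3.1.** *Let $\nu$ be $\rho$-concentrated and let $0\le i\le k$.*

*(a) $D_i(u)$ is a polynomial in $u$ of degree at most $i(i+1)/2$ with non-negative coefficients.*

*(b) $D_k(u)\ge u^{e_j}D_{k-j}(u)$ for $1\le j\le k+1$.*

*(c) Every minor of order $i+1$ of $H_k(u)$ has absolute value at most $CD_i(u)$.*

*(d) There is $C_1\ge1$, depending only on $k$, such that*
$$D_k(u)\le\frac{C_1\rho^2+u}{w}\,D_k(w)\qquad\text{whenever }w>0\text{ and }\max(u,\rho^2)\le w.$$

*Proof.* Let $V(x)=\prod_{0\le a<b\le i}(x_b-x_a)$, and let $W=(W_0,\dots,W_i)$ have independent coordinates with law $\nu_u$. By Andréief's identity, the minor with rows $a_0<\dots<a_i$ and columns $b_0<\dots<b_i$ equals
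$$\frac1{(i+1)!}\,\mathbb E\big[\det(W_p^{a_l})_{p,l}\,\det(W_p^{b_l})_{p,l}\big].\tag{3}$$
In particular $(i+1)!\,D_i(u)=\mathbb EV(W)^2$.

We use two facts about a standard normal vector $\xi$. First, the Hermite expansion of a polynomial $F$ gives
$$\mathbb EF(x+\sqrt u\,\xi)^2=\sum_\alpha\frac{u^{|\alpha|}}{\alpha!}\big(\mathbb E\,\partial^\alpha F(x+\sqrt u\,\xi)\big)^2.\tag{4}$$
Second, polynomials of bounded degree in $\xi$ form a finite-dimensional space, so their $L^1$ and $L^2$ norms are equivalent.

*Part (a).* The Laplacian of $V$ is alternating and has lower degree than $V$, so it vanishes. Thus every $\partial^\alpha V$ is harmonic, and (4) becomes
$$\mathbb EV(x+\sqrt u\,\xi)^2=F_u(x):=\sum_\alpha\frac{u^{|\alpha|}}{\alpha!}\big(\partial^\alpha V(x)\big)^2.$$
Integrating against $\nu^{\otimes(i+1)}$ proves (a).

*Part (b).* The case $u=0$ is trivial. For $u>0$, the ratio $D_i(u)/D_{i-1}(u)$ is the minimum of $\int F^2d\nu_u$ over monic polynomials $F$ of degree $i$. The term $\alpha=i$ of (4), in one variable, shows that this minimum is at least $i!\,u^i$. Multiply over $i=k-j+1,\dots,k$.

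*Part (c).* Both determinants in (3) are divisible by $V$. The minor therefore equals $\mathbb E[V(W)^2G(W)]$ for one of finitely many polynomials $G$. Given all the pairs $(U_a,T_a)$, the vector $W$ is Gaussian with bounded means and variances. Conditionally, $G(W)$ has bounded $L^2$ norm, and the $L^2$ norm of $V(W)^2$ is at most $C$ times its mean. Apply the Cauchy–Schwarz inequality and integrate.

*Part (d).* Take $i=k$ and $W_a=U_a+T_a\xi_a$, and condition on all $(U_a,T_a)$. There are $a\ne b$ with $|U_a-U_b|\le\rho$. The polynomial $V$ vanishes when its coordinate $W_a$ is moved to $W_b$. Taylor's formula in that coordinate and the Cauchy–Schwarz inequality give
$$V(W)^2=\Big(\sum_{l=1}^k\frac{(W_b-W_a)^l}{l!}\,\partial_a^lV(W)\Big)^2\le F_w(W)\sum_{l=1}^k\frac{(W_b-W_a)^{2l}}{l!\,w^l}.$$
The last sum has conditional $L^2$ norm at most $C\rho^2/w$. The non-negative polynomial $F_w(W)$ has conditional $L^2$ norm at most $C$ times its conditional mean. Both constants depend only on $k$. Hence $D_k(0)\le C_1(\rho^2/w)D_k(w)$. Finally, (a) gives $D_k(u)-D_k(0)\le(u/w)D_k(w)$. □

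The size of $D_k(u)$ alone does not show whether $u$ is small, because it also depends on the distances between the branches. Comparing two values of $u$ removes this dependence. Set
$$q=k(k+1)/2,\qquad A=2^{q+2}.$$

**Lemma 3.2.** *Let $\nu$ be $\rho$-concentrated, let $\Delta>0$ satisfy $C_1\rho^2\le\Delta$, and put*
$$w=u+A\Delta,\qquad\Gamma=D_k(u)-\frac2A\,D_k(w).$$
*If $0\le u\le\Delta$, then $\Gamma\le0$. If $u\ge A\Delta$, then $\Gamma\ge(2/A)D_k(w)$.*

*Proof.* In the first case Lemma 3.1(d) gives $D_k(u)\le(2/A)D_k(w)$. In the second case $w\le2u$, so Lemma 3.1(a) gives $D_k(u)\ge2^{-q}D_k(w)=(4/A)D_k(w)$. □

## 4 A Self-Normalised Estimator

### 4.1 Block Statistics

A *block of size* $n\ge k+1$ is an i.i.d. sample $Y_1,\dots,Y_n$ from $\nu*\mathcal N(0,v)$, where $\nu$ is $\rho$-concentrated and $0\le v\le v_+$. It comes with an independent *pilot* sample of size $n$ from the same law. When $n=k+1$ the pilot may be omitted.

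Define polynomials $h_l$ by $\sum_lh_l(y;t)z^l/l!=e^{zy-tz^2/2}$. For $t\le v$ they satisfy
$$\mathbb E\,h_l(Y_1;t)=m_l(\nu_{v-t}).$$
Let $\widehat D(t)$ be the average of
$$\det\big[h_{a+b}(Y_{i_a};t)\big]_{a,b=0}^k\tag{5}$$
over all ordered tuples $(i_0,\dots,i_k)$ of distinct indices. For $k=1$ this is the average of $(Y_i-Y_{i'})^2/2-t$, the usual difference statistic.

Let $\widehat H(t)$ be the $k\times k$ matrix of pilot averages of $h_{a+b}(\cdot\,;t)$, $0\le a,b<k$. Put
$$\widehat\omega(t)=n^{-1/2}\det\big(\widehat H(t)^2+n^{-1}I\big)^{1/2},\qquad\omega(u)=n^{-1/2}\det\big(H_{k-1}(u)^2+n^{-1}I\big)^{1/2}.$$
If the pilot is omitted, put $\widehat\omega(t)=1$.

**Lemma 4.1.** *Let $u=v-t\ge0$. Uniformly in $n$ and $\nu$:*

*(a) $\omega(u)\asymp\sum_{j=1}^{k+1}n^{-j/2}D_{k-j}(u)$;*

*(b) $\mathbb E\widehat D(t)=D_k(u)$ and $\operatorname{Var}\widehat D(t)\le C\omega(u)^2$;*

*(c) both $\widehat\omega(t)/\omega(u)$ and its reciprocal have fourth moment at most $C$.*

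*Proof.* *Part (a).* Since $H_{k-1}(u)$ is positive semi-definite,
$$\omega(u)\asymp n^{-1/2}\det\big(H_{k-1}(u)+n^{-1/2}I\big).$$
In the expansion of the right side, the coefficient of $n^{-j/2}$ is the sum of the principal minors of order $k+1-j$. These minors are non-negative. One of them is $D_{k-j}(u)$, and all are at most $CD_{k-j}(u)$ by Lemma 3.1(c).

*Part (b).* The rows in (5) are independent, which gives the mean. Disjoint tuples have zero covariance. Suppose that two tuples share exactly $j\ge1$ indices, and condition on the shared observations. The two determinants are then independent.

Each conditional mean is a determinant with $j$ random rows and $k+1-j$ rows of $H_k(u)$. Laplace expansion along the random rows and Lemma 3.1(c) bound its $L^2$ norm by $CD_{k-j}(u)$. The covariance is therefore at most $CD_{k-j}(u)^2$. Such pairs form a fraction at most $Cn^{-j}$ of all pairs of tuples. Now use (a).

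*Part (c).* Without a pilot, $n=k+1$ and $\omega(u)\asymp1$. Otherwise let $R=\sqrt n\,\|\widehat H(t)-H_{k-1}(u)\|_{\rm op}$. Every moment of $R$ is bounded, by the Marcinkiewicz–Zygmund inequality. The function $x\mapsto(x^2+n^{-1})^{1/2}$ is 1-Lipschitz and at least $n^{-1/2}$. Weyl's eigenvalue inequality therefore gives
$$(1+R)^{-k}\le\widehat\omega(t)/\omega(u)\le(1+R)^k.\qquad\square$$

**Remark 4.1.** The pilot need not resolve the branches. It only has to recover the scale $\omega$ up to a factor with bounded moments, and it does so for every configuration.

### 4.2 The Coarse-to-Fine Search

Consider $B$ independent blocks with common $n$ and $v$. Their measures $\nu_b$ may differ.

**Definition 4.1.** *Fix a resolution $\psi\in(0,1]$. The test at $(t,\Delta)$* fires *if*
$$S(t,\Delta):=\sum_{b=1}^B\frac{\widehat D_b(t)-(2/A)\widehat D_b(t-A\Delta)}{\widehat\omega_b(t-A\Delta)}>\sqrt B\,\Big(\frac\Delta\psi\Big)^{2/3}.$$
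*Put $\Delta_i=2^{-i}v_+$ and start from $t=0$. Run stages $i=1,2,\dots$ while $\Delta_i\ge\psi$. In stage $i$, replace $t$ by $t+\Delta_i$ as long as the test at $(t,\Delta_i)$ fires, but at most $A$ times. The final value of $t$ is $\widehat v$.*

Note that $0\le\widehat v\le Av_+$ always holds.

**Proposition 4.1.** *Suppose that all $\nu_b$ are $\rho$-concentrated and that*
$$\rho^2\le C_0\psi,\qquad Bn^j\psi^{2e_j}\ge C_0^{-1}\quad(1\le j\le k+1).\tag{6}$$
*Then $\mathbb E|\widehat v-v|\le C\psi$, where $C$ may also depend on $C_0$.*

*Proof.* *One test.* Fix $\Delta\in[\psi,v_+]$ and $t$ with $0\le u=v-t\le2A\Delta$. Put $r=\Delta/\psi$ and $w=u+A\Delta$. Say that the test *errs* if it fires although $u\le\Delta$, or fails to fire although $u\ge A\Delta$. We claim that
$$\mathbb P(\text{the test errs})\le Cr^{-4/3}.\tag{7}$$
After enlarging $C$ we may assume $r\ge C_0C_1$, so that Lemma 3.2 applies to every block.

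Write $\omega_b=\omega_b(w)$ and $\widehat\omega_b=\widehat\omega_b(t-A\Delta)$. Split $S=S'+S''$, where $S'=\sum_b\Gamma_b/\widehat\omega_b$. Given the pilots, $S''$ is a sum of independent centred variables. Lemmas 3.1(a) and 4.1(a) give $\omega_b(u)\le C\omega_b$. By Lemma 4.1(b,c),
$$\mathbb E(S'')^2\le C\sum_b\mathbb E(\omega_b/\widehat\omega_b)^2\le CB.$$
Thus $|S''|\le\sqrt B\,r^{2/3}$ outside an event of probability at most $Cr^{-4/3}$. If $u\le\Delta$, then $S'\le0$, and (7) follows.

Suppose that $u\ge A\Delta$. Lemmas 3.2, 3.1(b) and 4.1(a), followed by (6) and $e_j\ge1$, give
$$\frac{\Gamma_b}{\omega_b}\ge C^{-1}\min_jn^{j/2}\Delta^{e_j}\ge\frac{r}{C\sqrt B}.$$
Let $\bar R=B^{-1}\sum_b\widehat\omega_b/\omega_b$, so that $\mathbb E\bar R^4\le C$. The inequality between harmonic and arithmetic means yields $S'\ge r\sqrt B/(C\bar R)$. Consequently
$$\mathbb P\big(S'\le2\sqrt B\,r^{2/3}\big)\le\mathbb P\big(\bar R\ge r^{1/3}/C\big)\le Cr^{-4/3}.$$
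This proves (7).

*The search.* Let $I$ be the number of stages, so that $\Delta_I<2\psi$. Let $E_i$ be the event that no test errs at a point $(t,\Delta_i)$ with $t\in\Delta_i\mathbb Z$ and $0\le v-t\le2A\Delta_i$. There are at most $2A+1$ such points, so $\mathbb P(E_i^c)\le C(\psi/\Delta_i)^{4/3}$.

On $E_1\cap\dots\cap E_i$ we have $0\le v-t\le A\Delta_i$ after stage $i$. This is true for $i=0$. By induction, stage $i$ starts with $t\in\Delta_i\mathbb Z$ and $0\le v-t\le2A\Delta_i$. A step is taken only if $v-t>\Delta_i$, so $v-t$ stays non-negative. The stage ends after $A$ steps or at a test that does not fire, and in both cases $v-t\le A\Delta_i$.

All later stages together increase $t$ by at most $A\Delta_i$. Hence $|\widehat v-v|\le A\Delta_i$ on that event. Splitting according to the first $E_i$ that fails, we obtain
$$\mathbb E|\widehat v-v|\le A\Delta_I+C\sum_{i=1}^I\Delta_{i-1}(\psi/\Delta_i)^{4/3}\le C\psi.\qquad\square$$

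## 5 Least Favourable Priors

### 5.1 From Matched Monomials to Risk Bounds

For $\lambda\in\mathbb R$, define the *$\lambda$-weight* of a monomial $m_{l_1}\cdots m_{l_p}$, with all $l_i\ge1$, as $\sum_i(l_i-\lambda)_+$. Put $\ell=\max(0,\lfloor\lambda\rfloor)$. Only finitely many monomials in $m_{\ell+1},m_{\ell+2},\dots$ have weight below $\kappa$.

**Proposition 5.1.** *Let $\lambda+\kappa>2$. Let $\Lambda_0,\Lambda_1$ be finitely supported priors on pairs $(\nu,\tau)$, where $\nu$ is a probability measure supported on at most $k$ points and $\tau\ge0$. Write $\mu=\nu*\mathcal N(0,\tau)$, and assume:*

*(i) the moments $m_1(\mu),\dots,m_\ell(\mu)$ are the same for all pairs in the two supports;*

*(ii) every monomial in $m_{\ell+1}(\mu),m_{\ell+2}(\mu),\dots$ of $\lambda$-weight below $\kappa$ has the same mean under both priors;*

*(iii) the prior means $\tau_0,\tau_1$ of $\tau$ are different.*

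*If $\tau$ is constant under each prior, then $\mathcal R_N(\mathcal P)\ge C^{-1}N^{-1/(\lambda+\kappa)}$ for large $N$. If $s\le1/2$, the same bound holds for $\mathcal P'$, whether or not $\tau$ is constant. Here $C$ may depend on $\lambda$ and the priors.*

*Proof.* *Construction.* Put $\delta^2=aN^{-1/(\lambda+\kappa)}$, where $a>0$ will be chosen small. Until that choice, constants do not depend on $a$.

Let $J=\lfloor a_0\delta^{-1/s}\rfloor$ with a small fixed $a_0>0$. Take $K=J^d\asymp\delta^{-2\kappa}$ cubes of side $1/(2J)$ in $[0,1]^d$, at mutual distance at least $1/(2J)$. Let $X$ be uniform on their union.

Under hypothesis $i\in\{0,1\}$, draw a pair $(\nu,\tau)$ from $\Lambda_i$ independently for each cube. If $\nu$ has atoms $x_z$ with masses $p_z$, allowing zero masses, set on that cube
$$f_z=\sqrt{v_-}\,\delta x_z,\qquad\mathbb P(Z=z\mid X)=p_z,\qquad\sigma^2=v_-(1+\delta^2\tau).$$
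Between cubes the branches differ by $O(\delta)$ and the variances by $O(\delta^2)$. For small $a_0$ the Hölder conditions therefore hold on the union of the cubes. McShane's extension, followed by truncation, produces a member of the required class for large $N$.

We give the statistician a Poisson number of observations with mean $2N$. This number is at least $N$ with probability tending to one. The cubes are now independent, and positions inside a cube carry no information. In one cube, the values $Y/\sqrt{v_-}$ form a Poisson process of intensity $np_\mu$. Here
$$n=2N/K\le Ca^{\lambda+\kappa}\delta^{-2\lambda},\qquad p_\mu(y)=\int\varphi(y-\delta x)\,d\mu(x),$$
and $\varphi$ is the standard normal density.

*Expansion in one cube.* Fix $\mu_*$ from the support of $\Lambda_0$, with prior mass $\pi_*>0$. Put $p_*=p_{\mu_*}$ and $g_\mu=(p_\mu-p_*)/p_*$. Norms and inner products below refer to $L^2(p_*)$ and its tensor powers.

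For small $\delta$ we have $p_*(y)\ge\varphi(y)e^{-|y|}/4$. Together with $\varphi(y-z)^2/\varphi(y)=e^{z^2}\varphi(y-2z)$, this gives
$$\|\varphi^{(l)}(\cdot-z)/p_*\|\le C_le^{z^2}.$$
Also, $\int|x|^le^{\delta^2x^2}d\mu$ is bounded for each fixed $l$ and small $\delta$. Taylor's formula with integral remainder, Minkowski's inequality and (i) now yield
$$\delta^{-\lambda}g_\mu=\sum_{l=\ell+1}^{\lceil\lambda+\kappa\rceil}\delta^{l-\lambda}\big(m_l(\mu)-m_l(\mu_*)\big)\zeta_l+r_\mu,\tag{8}$$
where $\zeta_l=(-1)^l\varphi^{(l)}/(l!\,p_*)$, $\|\zeta_l\|\le C$ and $\|r_\mu\|\le C\delta^\kappa$. All exponents $l-\lambda$ in (8) are positive.

Expand the $p$-th tensor power of (8) into at most $C^p$ terms. A term containing $r_\mu$ has norm at most $C^p\delta^\kappa$. So does a term whose indices satisfy $\sum_i(l_i-\lambda)\ge\kappa$. In every other term, the coefficient is a linear combination of monomials of weight below $\kappa$, so it has equal prior means by (ii). Therefore
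$$\Big\|\int g_\mu^{\otimes p}\,d(\Lambda_1-\Lambda_0)\Big\|\le C^p\delta^{p\lambda+\kappa}\qquad(p\ge1).\tag{9}$$

*Distance between the hypotheses.* Let $\mathcal L_\mu$ be the likelihood ratio of one cube with respect to the process with $\mu=\mu_*$, and let $\bar{\mathcal L}_i=\int\mathcal L_\mu\,d\Lambda_i$. Then $\bar{\mathcal L}_0\ge\pi_*$ and $\mathbb E_*[\mathcal L_\mu\mathcal L_{\mu'}]=\exp(n\langle g_\mu,g_{\mu'}\rangle)$. By (9), the $\chi^2$ divergence for one cube satisfies
$$\chi^2=\mathbb E_*\frac{(\bar{\mathcal L}_1-\bar{\mathcal L}_0)^2}{\bar{\mathcal L}_0}\le\frac1{\pi_*}\sum_{p\ge1}\frac{n^p}{p!}\Big\|\int g_\mu^{\otimes p}\,d(\Lambda_1-\Lambda_0)\Big\|^2\le C\delta^{2\kappa}\big(e^{Ca^{\lambda+\kappa}}-1\big).$$
The divergence for all cubes is at most $e^{K\chi^2}-1$, and $K\delta^{2\kappa}\le C$. Fix $a$ so small that this divergence is at most 1. The total variation distance between the hypotheses is then at most $1/2$.

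*Separation.* With bars denoting averages over the cubes,
$$\eta^2_{\rm gen}=1-\frac{1+\delta^2\bar\tau}{1+\delta^2(\bar m_2-\bar m_1^2)}.$$
Since $\lambda+\kappa>2$, conditions (i) and (ii) imply that each of $m_1,m_2$ has equal means under the two priors. By the law of large numbers there is a number $\theta$ such that $\delta^{-2}\eta^2_{\rm gen}\to\theta-\tau_i$ in probability under hypothesis $i$.

Given an estimator, choose the hypothesis for which $\delta^2(\theta-\tau_i)$ is nearer to it. The two error probabilities of this test sum to at least $1/2$. Hence, under one hypothesis, the estimation error is at least $|\tau_1-\tau_0|\delta^2/4$ with probability at least $1/4-o(1)$. This proves the bound. □

### 5.2 Identities Satisfied by Measures with $k$ Atoms

The Hankel determinant of order $k+1$ vanishes on measures with $k$ atoms. We show that no polynomial identity for these measures can have all its monomials of $\lambda_*$-weight below $\kappa$.

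**Lemma 5.1.** *Let $k\ge0$. Suppose that a nonzero polynomial $Q\in\mathbb R[m_0,m_1,\dots]$ vanishes at $m_l=\sum_{z=1}^kp_zx_z^l$ for all real $p_z,x_z$. Then some monomial of $Q$ is divisible by $m_{a_0}\cdots m_{a_k}$, where $a_{i+1}\ge a_i+2$. In particular $a_i\ge2i$.*

*Proof.* The polynomial $Q$ vanishes at zero and is therefore not constant. This settles $k=0$.

Let $k\ge1$, and let $m_a$ be the variable of largest index in $Q$. Then $a\ge1$, since $m_0$ takes all real values. Let $m_a^eQ_1(m_0,\dots,m_{a-1})$ be the leading term of $Q$ in $m_a$.

Fix the first $k-1$ atoms and masses, with moments $m_l'$. Take $x_k=x$ and $p_k=yx^{1-a}$ with $y\ne0$, and let $x\to\infty$. Then $m_l\to m_l'$ for $l\le a-2$, while $m_{a-1}=m'_{a-1}+y$ and $|m_a|\to\infty$. Dividing $Q=0$ by $m_a^e$ gives
$$Q_1(m_0',\dots,m'_{a-2},m'_{a-1}+y)=0\qquad\text{for all }y\ne0.$$
Thus every coefficient of $Q_1$, regarded as a polynomial in $m_{a-1}$, satisfies the hypothesis with $k-1$ atoms. Apply induction to a nonzero coefficient. It involves only indices at most $a-2$, so we may append $a_k=a$. □

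**Lemma 5.2.** *Suppose that a nonzero $P\in\mathbb R[m_1,m_2,\dots]$ vanishes on all probability measures supported on exactly $k$ points of $(-1,1)$. Then $P$ has a monomial of $\lambda_*$-weight at least $\kappa$.*

*Proof.* The identity is polynomial, so it extends to all real $x_z,p_z$ with $\sum_zp_z=1$. Dilating the atoms shows that each part of $P$ with a fixed index sum $l_1+\dots+l_p$ vanishes separately. Replace $P$ by one such nonzero part.

The homogenisation $Q=m_0^{\deg P}P(m_1/m_0,m_2/m_0,\dots)$ satisfies the hypothesis of Lemma 5.1. If $\lambda_*\ge0$, set $m_0=1$ in the monomial supplied by that lemma. The result is a monomial of $P$ of weight at least $\sum_{i=1}^k(2i-\lambda_*)_+=\kappa$.

If $\lambda_*<0$, the same lemma shows that $\deg P\ge k+1$ and that the common index sum is at least $k(k+1)$. Any monomial of $P$ of top degree then has weight at least $k(k+1)-(k+1)\lambda_*$. This equals $\kappa$ by (1). □

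### 5.3 Construction of the Priors

**Proposition 5.2.** *For $\lambda=\lambda_*$ there are finitely supported priors satisfying (i)–(iii) of Proposition 5.1, with $\tau$ constant under each.*

*Proof.* *Coordinates.* Let $\Omega$ be the set of vectors $(m_1,\dots,m_{2k-1})$ of probability measures supported on exactly $k$ points of $(-1,1)$. This set is open. Indeed, the Jacobian of $(p,x)\mapsto(m_0,\dots,m_{2k-1})$ is $\prod_zp_z$ times a nonzero confluent Vandermonde determinant.

If $\prod_z(x-x_z)=x^k+\sum_{i<k}c_ix^i$, then
$$m_{l+k}+\sum_{i<k}c_im_{l+i}=0\qquad(l\ge0).$$
The first $k$ of these equations have a positive definite matrix and determine the $c_i$. Hence every moment is a rational function on $\Omega$ with a non-vanishing denominator.

Write $y'=(m_1,\dots,m_\ell)$ and $y''=(m_{\ell+1},\dots,m_{2k-1})$. Here $\ell\le2k-1$, and either vector may be empty. Choose an open box $\Omega'\times\Omega''\subset\Omega$.

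*Linear independence.* Let $\phi_0=1,\phi_1,\dots,\phi_R$ be the monomials in (ii). We claim that the functions $\phi_r(y',\cdot)$ are linearly independent on $\Omega''$ for some $y'\in\Omega'$.

Write the $\phi_r$ over a common denominator and expand the numerators in powers of $y''$. Their coefficients form a matrix with $R+1$ rows and entries in $\mathbb R[y']$. If the claim fails, this matrix has rank at most $R$ throughout $\Omega'$, and hence over the field $\mathbb R(y')$. There are then polynomials $b_r$, not all zero, with $\sum_rb_r(y')\phi_r=0$ on $\Omega$.

This sum is a nonzero polynomial in the formal variables $m_l$. The variables in $y'$ have weight zero, so all its monomials have weight below $\kappa$. That contradicts Lemma 5.2.

*Perturbation.* We can therefore choose measures $\nu_0,\dots,\nu_R$ with the same $y'$ such that the matrix $[\phi_r(\nu_i)]$ is invertible. Since $\Omega$ is open, for small $\tau>0$ there are measures $\nu_i'$ with $k$ atoms and
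$$m_l(\nu_i')=\int h_l(x;\tau)\,d\nu_i(x)\qquad(l\le2k-1).$$
The measure $\mu_i'=\nu_i'*\mathcal N(0,\tau)$ has the same first $2k-1$ moments as $\nu_i$. Its higher moments tend to those of $\nu_i$ as $\tau\to0$.

Solve the linear system
$$\sum_{i=0}^R\pi_i\,\phi_r(\nu_i)=\frac1{R+1}\sum_{i=0}^R\phi_r(\mu_i')\qquad(0\le r\le R).$$
The equation for $r=0$ gives $\sum_i\pi_i=1$. As $\tau\to0$, each $\pi_i$ tends to $1/(R+1)$. Fix $\tau>0$ for which all $\pi_i$ are positive. Let $\Lambda_0$ give mass $\pi_i$ to $(\nu_i,0)$, and let $\Lambda_1$ be uniform on the pairs $(\nu_i',\tau)$. □

## 6 Minimax Theory

In both upper bounds we first construct a bounded estimator $\widehat v$ of $\mathbb E\sigma^2(X)$. With $S_N^2$ denoting the sample variance of $Y$, we then put
$$\widehat\eta^2=1-\frac{\widehat v}{\max(S_N^2,v_-)}.$$
Since $\operatorname{Var}(Y)\ge v_-$ and $\mathbb EY^4\le C$,
$$\mathbb E|\widehat\eta^2-\eta^2_{\rm gen}|\le C\,\mathbb E|\widehat v-\mathbb E\sigma^2(X)|+CN^{-1/2}.\tag{10}$$

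Given $\psi\in(0,1]$, we divide $[0,1]^d$ into
$$K=\lceil\psi^{-1/(2s)}\rceil^d\tag{11}$$
equal cubic bins, so that $\psi^{-\kappa}\le K\le2^d\psi^{-\kappa}$. Each branch oscillates by at most $L\sqrt\psi$ on a bin. Conditionally on all bin labels, the observations are independent, and those in one bin are identically distributed.

### 6.1 Constant Noise Level

**Theorem 6.1.** *Under (A1), (A2) and (A3), for every $k,d\ge1$ and $0<s\le1$,*
$$\mathcal R_N(\mathcal P)\asymp N^{-1/\gamma}\quad(N\to\infty),\qquad\gamma=\max_{1\le j\le k+1}\Big\{2k+1-j+\frac{(j-1)d}{2js}\Big\}.$$
*In particular, the rate is $N^{-1/(2k)}$ if and only if $s\ge d/4$.*

*Proof.* *Upper bound.* Take $\psi=N^{-1/\gamma}$ and the bins (11). Then $N/K\asymp\psi^{-\lambda_*}$. In each bin the law of $f_Z(X)$ is $\rho$-concentrated with $\rho=L\sqrt\psi$.

We form blocks inside the bins, in the order of the observation indices, and apply Definition 4.1. Since $N^{-1/2}\le\psi$, inequality (10) and Proposition 4.1 reduce the claim to checking the second condition of (6).

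*Dense bins: $\lambda_*>0$.* Put $n=\lfloor N/(4K)\rfloor$, which tends to infinity. Cut each bin into groups of $2n$ observations, each forming a block and its pilot. At most $2nK\le N/2$ observations are left over, so $B\ge N/(4n)\ge K$. By (2),
$$Bn^j\psi^{2e_j}\ge C^{-1}\psi^{\,2e_j-j\lambda_*-\kappa}\ge C^{-1}.$$

*Sparse bins: $\lambda_*\le0$.* Now $K\ge N$. Cut each bin into blocks of size $n=k+1$, without pilots. By (1),
$$N^{k+1}/K^k\asymp\psi^{-(k+1)\lambda_*-\kappa}=\psi^{-k(k+1)}.$$
Since $2e_j\le k(k+1)$, it suffices to have $B\ge C^{-1}N^{k+1}/K^k$.

To prove this for an arbitrary design, consider an initial segment of the observations whose length is Poisson with mean $N/2$. Its length exceeds $N$ with probability at most $e^{-N/C}$. Its bin counts are independent Poisson variables whose means sum to $N/2$.

Split each count into as many independent Poisson variables of mean $N/(4K)$ as possible, plus a remainder. This produces at least $2K-K=K$ full pieces. Each piece is at least $k+1$ with probability at least $C^{-1}(N/K)^{k+1}$, and each such piece supplies a block.

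By Chernoff's inequality, the required bound on $B$ fails with probability at most
$$e^{-N/C}+\exp\big(-\psi^{-k(k+1)}/C\big)=o(\psi).$$
Since $\widehat v$ is bounded, this event is negligible.

*Lower bound.* If $\gamma>2$, combine Propositions 5.1 and 5.2. If $\gamma=2$, then $k=1$. Take $X$ uniform and a fixed non-constant branch, and compare $\sigma^2=v_-$ with $\sigma^2=v_-+aN^{-1/2}$. The Kullback–Leibler divergence of the samples is $O(a^2)$, while the two coefficients differ by order $aN^{-1/2}$. For small $a$, Le Cam's two-point bound gives the result. □

**Remark 6.1.** The proof explains the regimes. The index $j$ is the number of observations shared by two tuples in the variance of $\widehat D$. As the branches become rougher, the bins contain fewer observations and larger overlaps dominate. In the last regime, the estimator uses only those bins that happen to contain at least $k+1$ observations.

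### 6.2 Varying Noise Level

**Theorem 6.2.** *Let $k\ge2$ and $0<s\le1/2$. Under (A1), (A2) and (A3′), for every $\beta>2s/(4ks+d)$ and all sufficiently large $N$,*
$$N^{-\beta}\le\mathcal R_N(\mathcal P')\le CN^{-2s/(4ks+d)}.$$

*Proof.* *Upper bound.* Take $\psi=N^{-1/(2k+\kappa)}=N^{-2s/(4ks+d)}$ and the bins (11). Let $N_b$ be the count of bin $b$, and let $v_b$ be the infimum of $\sigma^2$ on it. In that bin $Y$ has law $\nu_b*\mathcal N(0,v_b)$, where $\nu_b$ is $C\sqrt\psi$-concentrated: take $U=f_Z(X)$ and $T^2=\sigma^2(X)-v_b$ in Definition 3.1.

If $N_b\ge2k+2$, apply Definition 4.1 to this bin alone, with
$$B=1,\qquad n=\lfloor N_b/2\rfloor,\qquad\text{resolution }\max(\psi,n^{-1/(2k)}).$$
Condition (6) holds because $2e_j\le2kj$. If $N_b<2k+2$, put $\widehat v_b=0$. In every non-empty bin, the conditional mean of $|\widehat v_b-v_b|$ is at most $C(\psi+N_b^{-1/(2k)})$.

Set $\widehat v=\sum_b(N_b/N)\widehat v_b$. By Jensen's inequality,
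$$\sum_{b:\,N_b>0}\frac{N_b}N\,N_b^{-1/(2k)}\le(K/N)^{1/(2k)}\le C\psi.$$
Moreover, $\sum_b(N_b/N)v_b$ is within $L\psi$ of $N^{-1}\sum_i\sigma^2(X_i)$. The mean deviation of that average from $\mathbb E\sigma^2(X)$ is $O(N^{-1/2})$. Now apply (10).

*Lower bound.* Fix $\lambda\in[2k-1,2k)$, so that $\ell=2k-1$. Let $G$ follow the $k$-point Gauss–Hermite quadrature law. This law is symmetric and has the first $2k-1$ moments of $\mathcal N(0,1)$. Thus
$$\mathbb Ee^{zG}=e^{z^2/2}\Big(1+\sum_{i\ge k}c_iz^{2i}\Big).$$
For $r\in[0,1]$ let $\nu$ be the law of $\sqrt r\,G$, and let $\tau=1-r$. The moment generating function of $\mu=\nu*\mathcal N(0,\tau)$ is
$$e^{z^2/2}\Big(1+\sum_{i\ge k}c_ir^iz^{2i}\Big).$$
The first $2k-1$ moments of $\mu$ do not depend on $r$. Since $k\ge2$, every moment is a polynomial in $r$ with no linear term. The same is then true of every monomial in the moments.

Let $R\ge1$ bound the degrees in $r$ of the finitely many monomials in condition (ii). By Vandermonde interpolation, there is a signed measure on $R+1$ points of $[0,1]$ that integrates $r$ to 1 and annihilates $r^i$ for $i=0,2,3,\dots,R$. Its positive and negative parts have equal mass. After normalisation they give priors satisfying (i)–(iii).

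Proposition 5.1 yields $\mathcal R_N(\mathcal P')\ge C_\lambda^{-1}N^{-1/(\lambda+\kappa)}$. Choose $\lambda$ so close to $2k$ that $1/(\lambda+\kappa)<\beta$. □

**Remark 6.2.** Both lower bounds persist in any larger model, including one with branch-specific variances as in [5]. They concern the worst case over a class and do not exclude faster convergence at a fixed law with separated branches. The upper bounds require a variance shared by the branches.

## 7 Computational Complexity and Practical Aspects

**Proposition 7.1.** *For fixed $k,d,s,v_\pm$, once the observations are grouped by bin, the estimator of Theorem 6.1 can be computed with $\mathcal O(N)$ arithmetic operations and root extractions.*

*Proof.* By inclusion–exclusion, the sum of a monomial over tuples of distinct indices is a fixed polynomial in power sums. The coefficients of the polynomials $\widehat D_b(t)$ and $\widehat H_b(t)$ can therefore be found in one pass through the data.

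The search makes $\mathcal O(\log N)$ tests. With dense bins, each test costs $\mathcal O(B)$, where $B\le N/n$ and $n$ grows as a power of $N$. With sparse bins all denominators equal one. The polynomials $\widehat D_b$ can then be added in advance, and each test costs $\mathcal O(1)$. □

**Remark 7.1.** The estimator does not use $L$, $M$ or the design law. For a scalar predictor, tuning it to $s=1/4$ gives $K\asymp N^{1/k}$ bins. The Hölder classes are nested, so this single choice is rate-optimal under (A3) for all $s\in[1/4,1]$. That range includes circles and ellipses, whose two branches are Hölder of order $1/2$.

## 8 Conclusions and Future Work

For bounded Hölder branches of order $s\le1$ and constant Gaussian noise, the minimax rate of the multivalued coefficient of determination is governed by equation (1). One polynomial accounts for both bounds. The Hankel determinant supplies the estimator, and the absence of identities of smaller weight supplies the least favourable priors.

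Several questions remain. For $s<d/4$, our lower bound uses the freedom allowed by (A1): the design density vanishes between the cubes, and the branch probabilities change from cube to cube. We do not determine the rate in that range when these probabilities are smooth or the density is bounded below. Theorem 6.2 identifies the exponent but not a possible subpolynomial factor. The optimal rate with branch-specific variances is also left open.
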